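# SHORT PROOFS OF ASYMPTOTIC EFFICIENCY FOR MEASURE-CONSISTENT MULTICLASS RULES AND QUANTILE-CUT TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of finitely many classes has an arbitrary distribution on $\mathbb R^d$. The main theorem of Gelfand's 1982 thesis states that measure-consistent density estimates give an asymptotically Bayes risk efficient rule. The theorem is proved here at full strength by integrating one pointwise inequality. The proof is a shortened form of the classical plug-in argument.

Gelfand uses his theorem, together with a density estimation theorem of Gordon and Olshen, to show that certain decision trees are efficient. That conclusion is also proved here, using neither theorem. The assumptions are that every class supplies a nonvanishing fraction of the $n$ data vectors, and that nearly all vectors lie in terminal boxes which hold many more than $\log n$ vectors and, unless pure, result from many quantile cuts on every coordinate. Termination with an independent test sample is treated as a corollary.

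## I. INTRODUCTION

This chapter states the problem, describes the available proofs, and identifies what is simplified.

### 1.1 Statement of the Problem and Previous Work

Class $i=1,\dots,c$ has a Borel probability measure $\mu_i$ on $\mathbb R^d$, a prior probability $\pi_i$, and a misclassification loss $\ell_i\ge0$. Put $w_i=\ell_i\pi_i$. A decision rule is a Borel map $a:\mathbb R^d\to\{1,\dots,c\}$. Its risk and the optimal risk are

$$R(a)=\sum_{i=1}^c w_i\,\mu_i\{a\ne i\},\qquad R_B=\inf_a R(a). \tag{1.1}$$

Rules $a_n$ built from data are *asymptotically efficient* if $R(a_n)\xrightarrow{P}R_B$. Estimates and rules are taken to be jointly measurable in the data and the observation.

Gelfand [1] reaches efficiency of his trees in two stages. He first quotes from Gordon and Olshen [2] that the trees give measure-consistent density estimates (his Theorem 4.1). He then proves that such estimates give efficient rules (his Theorem 4.2). The latter proof groups nearly tied classes, joins them by a directed spanning tree, and applies dominated convergence separately for each pattern of near ties.

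Better arguments are known for both stages.

(1) *Plug-in rules.* Efficiency was derived from density estimation by Van Ryzin [3], Glick [4], and Greblicki [5]. The shortest argument known to us identifies the Bayes rule and bounds the excess risk by the $L^1$ error of the estimates. See [6, Theorem 2.2], and [7] for the multiclass form. Gelfand's estimates need not be integrable, so a truncation and a passage from convergence in measure to $L^1$ convergence must be added.

(2) *Trees.* Later treatments include Gordon and Olshen [8], Breiman et al. [9, Chapter 12], Lugosi and Nobel [10], and [6, Chapter 21]. The usual route shows that the boxes shrink, deduces that averages over boxes approximate the conditional class probabilities, controls the empirical averages by Vapnik–Chervonenkis theory, and finishes with the plug-in bound.

### 1.2 Chapter-by-Chapter Summary

Chapter 2 proves Gelfand's Theorem 4.2. Chapter 3 proves the efficiency of trees directly and recovers his Corollaries 4.1 and 4.2. The two chapters share only notation. Chapter 4 concludes.

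### 1.3 Contributions

(1) Theorem 4.2 of [1] is proved without a Bayes rule, an analysis of ties, truncation, or any convergence theorem for integrals. The comparison of scores used in the proof is classical [3]–[7]. The saving over [1] is large. The saving over the plug-in argument is modest, and we claim no new idea for it.

(2) Efficiency of trees is proved by comparing training errors with those of one fixed rule. Density estimates, box diameters, Vapnik–Chervonenkis theory, and the plug-in bound all drop out. This is the more substantial simplification, and we know of no shorter self-contained proof. It concerns boxes and convergence in probability, whereas [10] also covers other cells and almost sure convergence.

The ingredients of (2) have precedents. Quantile cuts come from [2], and the logarithmic condition on box populations appears in [8], [9]. The recursion in Lemma 3.1 is the one used for partial match searches in $k$-$d$ trees [11]. Charging only the cells which meet a decision boundary is familiar from dyadic trees [12]. Lemma 3.2 is a standard bracketing argument, and Corollary 3.2 is a standard holdout argument (cf. [6]). Our contribution is their combination.

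## II. MEASURE-CONSISTENT ESTIMATES AND ASYMPTOTIC EFFICIENCY

This chapter introduces densities and proves the main theorem.

### 2.1 Notation

As in [1], let $\nu=\sum_i\phi_i\mu_i$, where $\phi_i>0$ and $\sum_i\phi_i=1$. Since $\phi_i\mu_i\le\nu$, the density $f_i=d\mu_i/d\nu$ can be chosen with $0\le f_i\le1/\phi_i$. With $M=\max_i w_i/\phi_i$ we have

$$w_i\le M,\qquad 0\le w_if_i\le M,\qquad R(a)=\sum_i w_i-\int w_{a(\alpha)}f_{a(\alpha)}(\alpha)\,d\nu(\alpha). \tag{2.1}$$

### 2.2 The Main Theorem

**Theorem 2.1** (Gelfand [1, Theorem 4.2])

Let $\hat f_1^{(n)},\dots,\hat f_c^{(n)}$ be real measurable functions, depending on the data, such that

$$\nu\{|\hat f_i^{(n)}-f_i|>\varepsilon\}\xrightarrow{P}0\qquad(\text{as } n\to\infty) \tag{2.2}$$

for every $\varepsilon>0$ and every $i$. Let $a_n$ be any rule which selects at each point an index maximizing $w_i\hat f_i^{(n)}$. Then $R(a_n)\xrightarrow{P}R_B$.

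**Proof**

Fix $\varepsilon>0$, let $E_n=\bigcup_i\{|\hat f_i^{(n)}-f_i|>\varepsilon\}$, and let $a$ be any rule. At a point where $a$ selects $i$ and $a_n$ selects $j$,

$$w_if_i-w_jf_j\le 2M\varepsilon+M\,1_{E_n}. \tag{2.3}$$

Indeed, on $E_n$ the left side is at most $M$. Off $E_n$ it is within $2M\varepsilon$ of $w_i\hat f_i^{(n)}-w_j\hat f_j^{(n)}\le0$. By (2.1) the left side integrates to $R(a_n)-R(a)$. Since $a$ is arbitrary,

$$0\le R(a_n)-R_B\le 2M\varepsilon+M\nu(E_n). \tag{2.4}$$

Now $\nu(E_n)\xrightarrow{P}0$ by (2.2), and $\varepsilon$ is arbitrary. ∎

The rule in [1] is the case in which ties go to the largest index. The spanning tree arises there because each risk is expanded separately into pairwise differences, with coefficients that must behave well near ties. Subtracting the risks first leaves just one difference at each point.

## III. ASYMPTOTIC EFFICIENCY OF TREES

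To apply Chapter 2 to a tree, one would still have to establish (2.2). In this chapter we avoid that step. One lemma controls the error on the data, and a second carries the bound over to the true risk.

### 3.1 Data and Tree Notation

The data consist of $n(i)$ independent vectors from $\mu_i$ for each $i$, with $n=\sum_i n(i)$. Let $\#(S)$ be the number of data vectors in $S$, and let $\hat\mu_i$ be the empirical measure of class $i$. Define $\hat R$ by (1.1) with $\hat\mu_i$ in place of $\mu_i$.

A box is a product of intervals. A tree starts from $\mathbb R^d$ and makes finitely many cuts, each dividing a box $B$ into daughters $B\cap\{\alpha_j<s\}$ and $B\cap\{\alpha_j\ge s\}$. This is a *$p$-quantile cut on coordinate $j$* if neither daughter holds more than $p\,\#(B)$ vectors. Cuts may depend on all the data, including the labels.

Every box $B$ is labelled with an index maximizing $w_i\hat\mu_i(B)$, and the terminal boxes define the decision rule. A box is *mixed* if it holds vectors from two or more classes, and *pure* otherwise.

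Besides the weak law of large numbers, two standard facts are used.

(F1) If $\hat\mu$ is the empirical measure of $N$ independent vectors from $\mu$, and $S$ is a fixed Borel set, then $\Pr\{\hat\mu(S)>\mu(S)+\varepsilon\}\le e^{-2N\varepsilon^2}$ for $\varepsilon>0$ (Hoeffding [13]).

(F2) If an algebra generates the $\sigma$-field of a finite measure space, then every measurable set differs from some member of the algebra by a set of arbitrarily small measure [14, §13].

### 3.2 Efficiency of Trees with Quantile Cuts

Say that a box *straddles* $(j,t)$ if it meets both $\{\alpha_j<t\}$ and $\{\alpha_j\ge t\}$.

**Lemma 3.1**

The terminal boxes which straddle $(j,t)$ and lie below at least $m$ $p$-quantile cuts on coordinate $j$ hold at most $p^m n$ vectors altogether.

**Proof**

We prove the bound $p^m\#(B)$ for a tree with any root box $B$, for all $m$, by induction on the height. It is trivial if $m=0$ or if $B$ is terminal. If the first cut is a $p$-quantile cut on coordinate $j$, then at most one daughter straddles $(j,t)$, and it contributes at most $p^{m-1}\cdot p\,\#(B)$. For any other first cut, add the bounds for the two daughters. ∎

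**Lemma 3.2**

Let $\hat\mu$ be the empirical measure of $N$ independent vectors from a probability measure $\mu$ on $\mathbb R^d$, and let $\varepsilon>0$. Outside an event of probability at most $(2N)^{2dL}e^{-2N\varepsilon^2}$, every union $U$ of at most $L$ boxes satisfies

$$\hat\mu(U)\le\mu(U)+\varepsilon+2dL/N. \tag{3.1}$$

**Proof**

On each axis mark the points $\min\{t:F(t)\ge r/N\}$, $r=1,\dots,N-1$, where $F$ is the marginal distribution function of $\mu$. This divides the axis into fewer than $2N$ pieces: the marked points, and open intervals of marginal measure at most $1/N$.

Enlarge each side of a box to the union of the pieces it meets. The measure of the box grows by at most $2d/N$, and each enlarged side is determined by its first and last pieces. Hence $U\subset U^+$, where $\mu(U^+)\le\mu(U)+2dL/N$ and $U^+$ belongs to a nonrandom family of at most $(2N)^{2dL}$ sets. Apply (F1) to each member of the family. ∎

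**Theorem 3.1**

Fix $p\in[\frac12,1)$ and let $T_n$ be trees built from the data. Suppose that

(1) for some $\theta>0$, $n(i)\ge\theta n$ for all $i$ and all large $n$;

(2) for some $k(n)$ with $k(n)/\log n\to\infty$, the union $S_n$ of the terminal boxes holding at most $k(n)$ vectors satisfies $\#(S_n)/n\xrightarrow{P}0$;

(3) for each fixed $m$, the union $D_{n,m}$ of the mixed terminal boxes lying below fewer than $m$ $p$-quantile cuts on some coordinate satisfies $\#(D_{n,m})/n\xrightarrow{P}0$.

Then $R(T_n)\xrightarrow{P}R_B$, whatever the measures $\mu_i$.

**Proof**

Fix $\varepsilon>0$. There is a nonrandom rule $b$ with $R(b)\le R_B+\varepsilon$ which depends only on finitely many tests "$\alpha_j<t$", say $h$ of them. To obtain it, take a rule $a$ with $R(a)<R_B+\varepsilon$. By (F2), approximate each $\{a=i\}$ in $\nu$-measure by a set $G_i$ in the algebra generated by such tests. Let $b(\alpha)$ be the first $i$ with $\alpha\in G_i$, or $1$ if there is none. Then $b=a$ outside a set of arbitrarily small $\nu$-measure, which suffices.

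On each terminal box, $T_n$ has the least empirical loss of any constant label, and on a pure box it has none. So it can do worse than $b$ only on mixed boxes which straddle one of the $h$ pairs $(j,t)$. By Lemma 3.1 these hold at most $hp^mn+\#(D_{n,m})$ vectors. A vector of class $i$ costs at most $w_i/n(i)\le M/(\theta n)$. Thus

$$\hat R(T_n)\le\hat R(b)+\frac M\theta\Big(hp^m+\frac{\#(D_{n,m})}{n}\Big). \tag{3.2}$$

Next, $U_i=\{T_n=i\}\setminus S_n$ is a union of at most $L=\lfloor n/k(n)\rfloor$ boxes, and

$$\begin{aligned}R(T_n)-\hat R(T_n)&=\sum_i w_i\big(\hat\mu_i\{T_n=i\}-\mu_i\{T_n=i\}\big)\\&\le\sum_i w_i\Big(\hat\mu_i(S_n)+\big(\hat\mu_i(U_i)-\mu_i(U_i)\big)^+\Big).\end{aligned} \tag{3.3}$$

By (1) and (2), $\hat\mu_i(S_n)\xrightarrow{P}0$ and $L\log(2n(i))/n(i)\to0$. Lemma 3.2 therefore shows that the last sum tends to $0$ in probability.

Choose $m$ with $Mhp^m/\theta\le\varepsilon$ and add (3.2) to (3.3). By (3) and $\hat R(b)\xrightarrow{P}R(b)$, we obtain $R_B\le R(T_n)\le R_B+3\varepsilon$ with probability tending to $1$. ∎

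The hypotheses of [1, Theorem 4.1] imply ours. That theorem requires $k(n)/\sqrt n\to\infty$. It measures $S_n$ by $\sum_i\phi_i\hat\mu_i(S_n)$, which is at least $(\min_i\phi_i)\,\#(S_n)/n$. Its cut condition is stated informally, and we read it as (3) with pure boxes included. Exempting pure boxes is useful, because Gelfand's algorithm stops at a pure box however few cuts precede it.

### 3.3 Application to the Partitioning and Termination Algorithms

The modified algorithm of [1, Section 4.1] has the following properties, with $k(n)=n^{5/8}$ and a fixed large integer $\omega\ge d$.

(a) Each proposed threshold lies between the $1-p$ and $p$ sample quantiles of the chosen coordinate within the box.

(b) If some coordinate is absent from the last $\omega$ cuts on a path, such a coordinate is chosen next.

(c) A box is terminal exactly when it is pure or a proposed daughter would hold at most $k(n)$ vectors.

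Call the resulting tree $T_{GO}^{(n)}$.

**Corollary 3.1** ([1, Corollary 4.1])

If, as in [1], condition (1) holds and the marginal distribution functions are continuous, then $R(T_{GO}^{(n)})\xrightarrow{P}R_B$.

**Proof**

Fix $q\in(p,1)$ and let $n$ be large. By (c) every box holds more than $k(n)$ vectors, so $S_n$ is empty. Almost surely no two vectors agree in any coordinate. By (a) every proposed cut is then a $q$-quantile cut, the margin $q-p$ absorbing rounding. A mixed terminal box at depth $r$ therefore satisfies $(1-q)^{r+1}n\le k(n)$, so the depths of these boxes tend to infinity uniformly.

Any $\omega+d$ consecutive cuts on a path involve every coordinate. For if one were missed, (b) would force the last $d$ cuts onto $d$ distinct coordinates, a contradiction. Hence $D_{n,m}$, defined with $q$, is empty for large $n$. Apply Theorem 3.1 with $q$ in place of $p$. ∎

Now let $T_0$ be a finite tree which extends $T_{GO}^{(n_1)}$ and is grown and labelled from a training sample of size $n_1$. Take an independent test sample with $n_2(i)$ vectors from class $i$ and empirical risk $\tilde R$. Among the trees obtained by pruning $T_0$, let $T_*$ minimize $R$ and let $\tilde T_*$ minimize $\tilde R$.

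**Corollary 3.2** (cf. [1, Corollary 4.2])

Assume the hypotheses of Corollary 3.1 for the training sample.

(i) For fixed $n_1$, both $\tilde R(\tilde T_*)-R(T_*)$ and $R(\tilde T_*)-R(T_*)$ tend to $0$ in probability as $\min_i n_2(i)\to\infty$.

(ii) $R(T_*)\xrightarrow{P}R_B$ as $n_1\to\infty$.

(iii) Suppose each terminal box of $T_0$ holds a training vector. If $n_1\to\infty$ and $n_1/\min_i n_2(i)\to0$, then both $R(\tilde T_*)$ and $\tilde R(\tilde T_*)$ tend to $R_B$ in probability.

**Proof**

Let $\Delta$ be the maximum of $|\tilde R-R|$ over the pruned trees. Each of these is constant on the $L$ terminal boxes $B$ of $T_0$. The binomial variance and the Cauchy–Schwarz inequality give

$$E(\Delta\mid\text{training sample})\le\sum_i w_i\sum_B\sqrt{\frac{\mu_i(B)}{n_2(i)}}\le\sum_i w_i\sqrt{\frac{L}{n_2(i)}}. \tag{3.4}$$

So $\Delta\xrightarrow{P}0$ in (i), and also in (iii), where $L\le n_1$. The minimizing properties give

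$$|\tilde R(\tilde T_*)-R(T_*)|\le\Delta,\qquad 0\le R(\tilde T_*)-R(T_*)\le2\Delta,\qquad R_B\le R(T_*)\le R(T_{GO}^{(n_1)}).$$

Together with Corollary 3.1, these prove all three parts. ∎

Part (iii) supplies a division of the sample of the kind requested in [1, (4.80)]. For example, one may use about $\sqrt{n(i)}$ vectors of class $i$ for training and the rest for testing.

## IV. CONCLUSIONS AND SUGGESTIONS FOR FURTHER WORK

### 4.1 Conclusions

The passage from two classes to $c$ classes adds no difficulty to either efficiency theorem. The plug-in rule maximizes an estimated score at each point, and the tree minimizes empirical loss on each terminal box. Each proof uses this optimality against one competing rule, so the arrangement of ties among the classes never enters.

### 4.2 Suggestions for Further Work

Corollary 3.2(iii) requires a test sample much larger than the training sample. Gelfand recommends samples of about equal size. For a fully grown tree the bound (3.4) need not then tend to zero, and we make no claim about that case.
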